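\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{A short coupling proof of cost monotonicity for a two-component system with mixed observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Castro and Gamiz studied the replacement of two components, one observed and one hidden, where wear of the first accelerates wear of the second. Their central theorem says that, under total positivity and copositivity assumptions, the optimal discounted cost increases with the observed state and, in the likelihood ratio order, with the belief about the hidden state. We give a short, self-contained proof, taking the copositive order in the sense used in their argument. All four maintenance actions are written as one expectation, and a single coupling replaces six lemmas and an action-by-action analysis. The observed component need only be stochastically monotone. The threshold properties of the optimal policy follow in a few lines, with two corrections: one boundary claimed to be monotone need not be, and one statement appears to name the wrong pair of actions.
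\end{abstract}

\begin{keyword}
Maintenance; Mixed observability; Coupling; Likelihood ratio order; Partially observable Markov decision process
\end{keyword}
\end{frontmatter}

\section{Introduction}

A machine may contain one part whose condition is measured directly and another whose condition must be inferred from noisy signals. If wear of the first part also damages the second, the two replacement decisions have to be made together. Zhang, Castro and Gamiz \cite{ZCG} formulated this problem as a partially observable Markov decision process (POMDP). Its state is a pair $(\pi,j)$, consisting of a belief about the hidden component and the condition of the observed one.

Their structural theory rests on one result, \cite[Theorem~4.2]{ZCG}. Under order assumptions on the transition and observation matrices, the optimal cost $V(\pi,j)$ is non-decreasing in $j$, and in $\pi$ for the monotone likelihood ratio (MLR) order. They prepare for it with three lemmas on the law of the next observation and three on the Bayesian update, and then go through four actions for each of the two variables.

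Two observations remove most of this work. First, replacing a component amounts to changing the law of its next state to a point mass, so the four actions share one formula. Second, the signals of a better and a worse system can be drawn together so that the worse system never emits the smaller signal. Its prior and its likelihood are then both larger in the MLR order, and hence so is their product, the posterior.

This paper contributes the following.
\begin{itemize}
\item We prove both parts of the monotonicity theorem with one coupling (Lemma~\ref{lem:key}). The three elementary facts about stochastic orders that it uses are also proved.
\item Our hypotheses are those used in the proof in \cite{ZCG}, except that total positivity of the observed chain is relaxed to stochastic monotonicity. This brings the 64 test instances of \cite{ZCG} within the theorem. The printed definition of the copositive order in \cite{ZCG} also admits degenerate matrices for which the theorem is false; Section~\ref{sec:cop} explains this.
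\item Under the same hypotheses we deduce the policy results \cite[Theorems~4.3 and~4.4]{ZCG}, apart from two clauses. The boundary between doing nothing and replacing only the hidden component need not be non-increasing in $j$, as we show by example. The last clause of their Theorem~4.4 is proved with an apparent misprint corrected.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the proofs, with theorems numbered as in \cite{ZCG}. Section~\ref{sec:ex} gives examples, on which those proofs do not depend, and Section~\ref{sec:end} concludes.

\section{Literature review}\label{sec:lit}

\subsection{Maintenance of dependent components}

Radner and Jorgenson \cite{RJ} studied opportunistic replacement of an unobserved part alongside monitored parts. \"Ozekici \cite{Oz} treated components with stochastic and economic dependence and found that optimal policies can be counterintuitive. Our counterexample uses a mechanism familiar from this literature: a replacement is postponed so that it can share a set-up cost. Eggertsson et al.\ \cite{Egg} obtained structural results for a hidden component in an observed environment. The model below, in which the observed part can also be replaced, is due to Zhang et al.\ \cite{ZCG}.

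\subsection{Monotonicity with incomplete information}

Concavity of POMDP costs is classical, and we use the argument of Smallwood and Sondik \cite{SS}. Monotonicity in the belief was developed by Albright \cite{Al}, Ohnishi et al.\ \cite{OKM}, Lovejoy \cite{Lo} and Rieder \cite{Ri}; Krishnamurthy \cite{Kr} gives an exposition. Lovejoy's theorem, which assumes totally positive transition and observation matrices, is the closest general antecedent. The usual proof, followed in \cite{ZCG}, establishes separate monotonicity properties of the filter and of the signal law, and then changes one ingredient of the Bellman sum at a time. Krishnamurthy and Rojas \cite{KR} used the copositive order to compare filters that have different transition matrices and receive the same signals.

Our tools are also classical. Preservation of the MLR order by totally positive matrices is the composition formula of Karlin \cite{Ka}, and the comparison of Markov chains by ordered couplings is developed by Kamae et al.\ \cite{KKO}. Inequality \eqref{eq:product} below combines the known monotonicity of a posterior in the prior and in the signal. Our contribution is to apply it to coupled signals, for all actions and both state variables at once.

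\section{Model formulation}\label{sec:model}

\subsection{System description}

Larger states are more degraded, and state $0$ is new.
\begin{itemize}
\item Component $U_1$ is observed. It moves on $S_1=\{0,\dots,L_1\}$ with transition matrix $Q$.
\item Component $U_2$ is hidden. It moves on $S_2=\{0,\dots,L_2\}$ with transition matrix $P^{(j)}$, where $j$ is the current state of $U_1$. Given the current states, the two components move independently.
\item After moving to state $i$, component $U_2$ emits the signal $z\in O=\{0,\dots,M\}$ with probability $B(i,z)$.
\end{itemize}
Let $\mathcal A$ be the set of probability row vectors on $S_2$. On either state space, $e^i$ denotes the point mass at $i$.

\subsection{Formulation of the POMDP}

The actions $a=0,1,2,12$ replace nothing, $U_1$, $U_2$ and both components, respectively, at the end of the period. The set $\mathcal C(j)$ of admissible actions contains all four if $j<L_1$, and $\mathcal C(L_1)=\{1,12\}$. The operating cost in state $(\pi,j)\in\mathcal A\times S_1$ is
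\[
c_o(\pi,j)=c_{o,1}(j)+\sum_i\pi(i)c_{o,2}(i),
\]
with $c_{o,1}$ and $c_{o,2}$ non-decreasing. There is a set-up cost $c_s$, and replacing $U_k$ costs $c_{r,k}$. Costs are finite and nonnegative, and are discounted by $\gamma\in(0,1)$.

Each action determines a maintenance cost $\kappa_a$ and laws $p$ and $q$ for the next states of $U_2$ and $U_1$:
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
a&0&1&2&12\\ \hline
\kappa_a&0&c_s+c_{r,1}&c_s+c_{r,2}&c_s+c_{r,1}+c_{r,2}\\
p&\pi P^{(j)}&\pi P^{(j)}&e^0&e^0\\
q&Q(j,\cdot)&e^0&Q(j,\cdot)&e^0
\end{array}
\end{equation}
A signal $z$ with $(pB)_z>0$ turns $p$ into the posterior $p^z(i)=p(i)B(i,z)/(pB)_z$. For a bounded function $f$ on $\mathcal A\times S_1$, put
\begin{equation}\label{eq:W}
W^af(\pi,j)=\mathbb E\,f(p^Z,K),\qquad Z\sim pB\text{ and }K\sim q\text{ independent},
\end{equation}
and
\begin{equation}\label{eq:bellman}
\Gamma^af=c_o+\kappa_a+\gamma W^af,\qquad
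\Gamma f(\pi,j)=\min_{a\in\mathcal C(j)}\Gamma^af(\pi,j).
\end{equation}
Since $(e^0)^z=e^0$, these are exactly the operators in \cite[Equations (3)--(8)]{ZCG}. The optimal cost $V$ is the bounded solution of $V=\Gamma V$. As $\Gamma$ is a $\gamma$-contraction in the supremum norm, the iterates $V_0=0$, $V_{r+1}=\Gamma V_r$ converge to $V$.

\section{Main structural properties}\label{sec:main}

We begin with concavity, which needs no order assumptions and is not used later. We then introduce the orders, prove the coupling lemma, and deduce the properties of the cost and of the policy.

\subsection{Preliminaries}

\begin{theorem}\label{thm:concave}
For every $j$, the function $V(\cdot,j)$ is concave.
\end{theorem}

\begin{proof}
Suppose that each $f(\cdot,k)$ is a minimum of finitely many linear functions, with coefficient vectors $\alpha\in F_k$. The term of \eqref{eq:W} with $Z=z$ and $K=k$ is then
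$q(k)\min_{\alpha\in F_k}\sum_i p(i)B(i,z)\alpha(i)$.
Here $p$ is linear in $\pi$, since constants are linear on $\mathcal A$. Finite minima of linear functions are closed under sums and minima, so $\Gamma f$ has the same form as $f$. Thus every $V_r(\cdot,j)$ is concave, and so is the limit.
\end{proof}

\begin{definition}
For probability vectors $x$ and $y$, write $x\le_r y$ (the MLR order) if $x(i)y(l)\ge x(l)y(i)$ whenever $i<l$. Write $x\le_s y$ if $\sum_{l\ge m}x(l)\le\sum_{l\ge m}y(l)$ for every $m$.
\end{definition}

\begin{definition}\label{def:matrix}
A stochastic matrix $A$ is totally positive of order two ($TP_2$) if $A(i,m)A(l,n)\ge A(l,m)A(i,n)$ whenever $i\le l$ and $m\le n$. Write $P\le_c P'$ (the copositive order) if $\pi P\le_r\pi P'$ for every $\pi\in\mathcal A$.
\end{definition}

This is the form in which $\le_c$ is used in \cite[Lemmas~4.3 and~4.6]{ZCG}. Section~\ref{sec:cop} compares it with the definition printed there. The following assumptions are in force for the rest of this section.

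\begin{assumption}\label{a:P}
Each $P^{(j)}$ is $TP_2$.
\end{assumption}
\begin{assumption}\label{a:cop}
$P^{(j)}\le_c P^{(j+1)}$ for $j<L_1$.
\end{assumption}
\begin{assumption}\label{a:Q}
$Q(j,\cdot)\le_s Q(j+1,\cdot)$ for $j<L_1$.
\end{assumption}
\begin{assumption}\label{a:B}
$B$ is $TP_2$.
\end{assumption}

In \cite{ZCG}, $Q$ is required to be $TP_2$, that is, to have $\le_r$-increasing rows. This implies Assumption~\ref{a:Q} by part (b) of the following standard lemma.

\begin{lemma}\label{lem:standard}
Let $x$ and $y$ be probability vectors.
\begin{itemize}
\item[(a)] If $x\le_r y$ and $A$ is $TP_2$, then $xA\le_r yA$.
\item[(b)] If $x\le_r y$, then $x\le_s y$.
\item[(c)] If $x\le_s y$, there are random variables $X\le Y$ with laws $x$ and $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $d_{il}=x(i)y(l)-x(l)y(i)$. Parts (a) and (b) follow from the identities
\begin{align*}
(xA)_m(yA)_n-(xA)_n(yA)_m&=\sum_{i<l}d_{il}\,[A(i,m)A(l,n)-A(l,m)A(i,n)],\\
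\sum_{l\ge m}[y(l)-x(l)]&=\sum_{i<m\le l}d_{il}.
\end{align*}
For (c), evaluate the two quantile functions at the same uniform random variable.
\end{proof}

Call a function on $\mathcal A\times S_1$ \emph{increasing} if it is non-decreasing in $\pi$ for $\le_r$ and non-decreasing in $j$. The next lemma is the main step.

\begin{lemma}\label{lem:key}
If $f$ is increasing, then so is $W^af$ for every action $a$.
\end{lemma}

\begin{proof}
Starting from $(\pi,j)$, either raise $\pi$ in the MLR order or raise $j$ by one. Let $(p,q)$ and $(\bar p,\bar q)$ be the laws in \eqref{eq:table} before and after this change. By Assumptions~\ref{a:P}--\ref{a:Q} and Lemma~\ref{lem:standard}(a),
\[
p\le_r\bar p\qquad\text{and}\qquad q\le_s\bar q .
\]
Since $B$ is $TP_2$, Lemma~\ref{lem:standard} provides signals $Z\le\bar Z$ with laws $pB$ and $\bar pB$. Independently of these, take $K\le\bar K$ with laws $q$ and $\bar q$. For $i<l$, multiplying the inequalities that define $p\le_r\bar p$ and the $TP_2$ property of $B$ gives
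\begin{equation}\label{eq:product}
p(i)B(i,Z)\cdot\bar p(l)B(l,\bar Z)\ \ge\ p(l)B(l,Z)\cdot\bar p(i)B(i,\bar Z).
\end{equation}
After division by $(pB)_Z(\bar pB)_{\bar Z}$, which is almost surely positive, this says that $p^Z\le_r\bar p^{\bar Z}$. Hence $f(p^Z,K)\le f(\bar p^{\bar Z},\bar K)$ almost surely. Take expectations.
\end{proof}

\subsection{Value function properties}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:P}--\ref{a:B}:
\begin{itemize}
\item[(i)] $V(\pi,j)\le V(\pi',j)$ whenever $\pi\le_r\pi'$;
\item[(ii)] $V(\pi,j)\le V(\pi,j')$ whenever $j\le j'$.
\end{itemize}
\end{theorem}

\begin{proof}
The cost $c_o$ is increasing by Lemma~\ref{lem:standard}(b) and (c). If $f$ is increasing, then so is each $\Gamma^af$, by Lemma~\ref{lem:key}. So is $\Gamma f$, because $\mathcal C(j)$ does not depend on $\pi$ and can only shrink as $j$ grows. Thus every $V_r$ is increasing, and so is the limit $V$.
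\end{proof}

\begin{remark}
The proof in \cite{ZCG} passes through sums of the form $\sum_z(\bar pB)_zf(p^z,k)$, which pair the signal law of one system with the posteriors of the other. This is why it needs separate lemmas on how the filter depends on the signal, on the belief and on $j$. Such a sum is also undefined when $(pB)_z=0<(\bar pB)_z$. In Lemma~\ref{lem:key} each system is updated with its own signal, so zero entries need no special treatment.
\end{remark}

\begin{remark}\label{rem:one}
If only $\pi$ is varied, then $\bar q=q$ and we may take $\bar K=K$. The same induction therefore proves (i) from Assumptions~\ref{a:P} and~\ref{a:B} alone.
\end{remark}

\subsection{Maintenance policy properties}

The saving from taking action $b$ instead of action $a$ is
\[
\Delta_{a,b}=\Gamma^aV-\Gamma^bV=\kappa_a-\kappa_b+\gamma\,(W^aV-W^bV).
\]
Each $W^aV$ is increasing, by Theorem~\ref{thm:main} and Lemma~\ref{lem:key}. By \eqref{eq:table}, $W^{12}V$ is constant and $W^2V$ does not depend on $\pi$. Consequently, for every $a$:
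\begin{itemize}
\item[(D1)] $\Delta_{a,12}$ is increasing;
\item[(D2)] $\Delta_{a,2}$ is non-decreasing in $\pi$;
\item[(D3)] $\Delta_{2,12}$ does not depend on $\pi$.
\end{itemize}

Let $R_{a,b}(j)=\{\pi:\Delta_{a,b}(\pi,j)\ge0\}$ be the region where $b$ is at least as good as $a$. Since $\le_r$ is only a partial order, we make the term ``boundary'' precise as follows. The pair $(a,b)$ has an \emph{MLR boundary} if $\pi\in R_{a,b}(j)$ and $\pi\le_r\pi'$ imply $\pi'\in R_{a,b}(j)$. The boundary is \emph{non-increasing in $j$} if $R_{a,b}(j)\subseteq R_{a,b}(j+1)$ for $j<L_1$. When $L_2=1$, these conditions give a threshold on the failure probability $\pi(1)$ that does not rise with $j$.

\begin{theorem}\label{thm:boundary}
Under Assumptions~\ref{a:P}--\ref{a:B}:
\begin{itemize}
\item[(i)] There is $l^*\in\{-1,\dots,L_1\}$, the same for all beliefs, such that action $12$ is at least as good as action $2$ exactly when $j>l^*$.
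\item[(ii)] Each of the pairs $(0,12)$, $(1,12)$, $(0,2)$ and $(1,2)$ has an MLR boundary. The first two boundaries are non-increasing in $j$.
\end{itemize}
\end{theorem}

\begin{proof}
By (D1) and (D3), $\Delta_{2,12}$ is a non-decreasing function of $j$ alone, which gives (i). In (ii), apply (D1) to the first two pairs and (D2) to the other two.
\end{proof}

Theorem~4.3(ii) of \cite{ZCG} also asserts, with the proof omitted, that the $(0,2)$ boundary is non-increasing in $j$. Section~\ref{sec:counter} shows that this is false.

\begin{theorem}\label{thm:policy}
Suppose that Assumptions~\ref{a:P}--\ref{a:B} hold, $\pi\le_r\pi'$ and $j\le j'$.
\begin{itemize}
\item[(i)] If action $12$ is optimal at $(\pi,j)$, it is optimal at $(\pi',j')$.
\item[(ii)] If action $2$ is optimal at $(\pi,j)$, it is optimal at $(\pi',j)$.
\item[(iii)] If ties are resolved in favor of action $12$, then for each fixed $j$ the optimal policy uses at most one of the actions $2$ and $12$.
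\end{itemize}
\end{theorem}

\begin{proof}
An action $b\in\mathcal C(j)$ is optimal at $(\pi,j)$ exactly when $\Delta_{a,b}(\pi,j)\ge0$ for all $a\in\mathcal C(j)$. As $\mathcal C(j')\subseteq\mathcal C(j)$, the three parts follow from (D1), (D2) and (D3), respectively.
\end{proof}

Part (ii) slightly sharpens \cite[Theorem~4.4(ii)]{ZCG}, whose conclusion is that $2$ or $12$ is optimal. Part (iii) is printed there for actions $1$ and $12$, but the accompanying proof concerns $2$ and $12$, so we take this to be a misprint. Actions $1$ and $12$ can both be needed at the same $j$, as the next example also shows.

\section{Numerical examples}\label{sec:ex}

\subsection{The boundary between actions 0 and 2}\label{sec:counter}

Take $S_1=\{0,1,2\}$, $S_2=O=\{0,1\}$, $\gamma=1/2$ and
\[
Q=\begin{bmatrix}1&0&0\\0&0&1\\0&0&1\end{bmatrix},\qquad
P^{(0)}=P^{(1)}=P^{(2)}=B=I .
\]
Let $c_{o,1}=0$, $c_{o,2}=(0,12)$, $c_s=8$, $c_{r,1}=6$ and $c_{r,2}=2$. All the assumptions hold, and $Q$ is even $TP_2$. The six states $(e^i,j)$ are closed under all actions. Substituting the last column of the following table into \eqref{eq:bellman} gives the other columns, and their row minima return the last column. It is therefore the unique solution of the Bellman equation on these states.
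\begin{center}
\begin{tabular}{cccccc}
\toprule
State&$\Gamma^0V$&$\Gamma^1V$&$\Gamma^2V$&$\Gamma^{12}V$&$V$\\
\midrule
$(e^0,0)$&\textbf{0}&14&10&16&0\\
$(e^0,1)$&\textbf{7}&14&17&16&7\\
$(e^0,2)$&--&\textbf{14}&--&16&14\\
$(e^1,0)$&23&37&\textbf{22}&28&22\\
$(e^1,1)$&\textbf{26}&37&29&28&26\\
$(e^1,2)$&--&37&--&\textbf{28}&28\\
\bottomrule
\end{tabular}
\end{center}
Thus $e^1\in R_{0,2}(0)$ but $e^1\notin R_{0,2}(1)$. When $U_1$ is new, a failed $U_2$ is replaced at once. When $U_1$ is about to fail, it is cheaper to wait and pay for a single set-up. At $j=2$, each of the actions $1$ and $12$ is uniquely optimal at some belief.

The effect persists when $U_1$ does accelerate the wear of $U_2$. Change the first row of $Q$ to $(1-\varepsilon,\varepsilon,0)$ and that of $P^{(j)}$ to $(1-(j+1)\varepsilon,(j+1)\varepsilon)$. The assumptions still hold and the six states remain closed. The values of this finite discounted problem are continuous in $\varepsilon$, so the strict inequalities survive for small $\varepsilon>0$.

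\subsection{The definition of the copositive order}\label{sec:cop}

Put $p=\pi P$ and $p'=\pi P'$. Expanding the quadratic forms in \cite[Definition~4.4]{ZCG} gives the condition
\begin{equation}\label{eq:adjacent}
p(m)p'(m+1)\ge p(m+1)p'(m)\qquad\text{for all }\pi\in\mathcal A\text{ and }m<L_2,
\end{equation}
which involves adjacent states only. This is equivalent to Definition~\ref{def:matrix} whenever no column vanishes in both $P$ and $P'$, for instance when one of them has a positive diagonal. Indeed, for strictly positive $\pi$ the ratios $p'(m)/(p(m)+p'(m))$ are then defined, and \eqref{eq:adjacent} says that they are non-decreasing in $m$. This gives $p\le_r p'$, and continuity extends it to all $\pi$. The converse is immediate.

With a common zero column, \eqref{eq:adjacent} does not suffice for Theorem~\ref{thm:main}(ii). Take $L_1=1$, $L_2=2$ and identity matrices for $Q$ and $B$. Let every row of $P^{(0)}$ be $e^2$ and every row of $P^{(1)}$ be $e^0$. These matrices are $TP_2$, and both sides of \eqref{eq:adjacent} vanish. Let $c_{o,2}=(0,0,1)$ and $c_{r,2}=1$, with all other costs zero. From $(e^0,0)$, every action incurs a unit cost in this period or the next, so $V(e^0,0)>0$. Action $1$ then gives
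\[
V(e^0,1)\le\gamma V(e^0,0)<V(e^0,0).
\]
This is why we state the order in the form that the proofs in \cite{ZCG} use. Part (i) is unaffected, by Remark~\ref{rem:one}.

\subsection{The test instances of Zhang et al.}

The 64 instances in \cite[Section~6.2]{ZCG} use two matrices $Q$, neither of which is $TP_2$. Their minors on rows $0,1$ and columns $1,2$ are $0.04(0.05-0.8)$ and $0.08(0.1-0.6)$. Both matrices are upper triangular with $Q(j,k)\le Q(j+1,k)$ for $k\ge j+2$, so they do satisfy Assumption~\ref{a:Q}.

The $2\times2$ matrices $P^{(j)}$ and $B$ of those instances have positive determinants, and the second column of $P^{(j)}$ is entrywise non-decreasing in $j$. Hence the other three assumptions hold as well, and Theorems~\ref{thm:main}--\ref{thm:policy} apply to every instance.

\section{Conclusions}\label{sec:end}

Under Assumptions~\ref{a:P}--\ref{a:B}, two ordered systems that take the same action can be coupled so that they are still ordered one period later. This gives the monotonicity of the optimal cost. The policy properties follow because a replacement erases the dependence on the replaced component. Joint replacement is monotone in both the belief and the observed state. Replacement of the hidden component alone is monotone in the belief, but need not be in the observed state. It would be useful to find conditions on the costs and transition matrices that restore this last property.

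\end{document}
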